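\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\xX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\aA}{\mathcal{A}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Rhid}{\mathcal{R}^{\mathrm{hid}}_T}
\newcommand{\Robs}{\mathcal{R}^{\mathrm{obs}}_T}
\newcommand{\Rex}{\mathcal{R}^{\mathrm{exact}}_T}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Price of Hidden Contexts in Lipschitz Bandits}
\author{Claude}
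\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits in which the learner acts on a distribution over contexts, while the reward is generated by a draw from that distribution. For linear rewards, the order of the minimax regret is known to be the same whether or not the draw is ever revealed. We show that this fails for Lipschitz rewards. With actions in $[0,1]^p$ and contexts in $[0,1]^q$, revealing the context after the action preserves the classical rate $T^{1-1/(p+q+2)}$. If the context stays hidden, the exponent is strictly larger for all $p,q\ge1$, and for $q\ge4$ the minimax regret is $T^{1-1/(2p+q+2)+o(1)}$: the action dimension counts twice. For Lipschitz functions of four or more features and large action sets, hiding the context turns a polynomial rate into regret $T^{1-o(1)}$. The lower bounds hold for Gaussian noise and a known sequence of distributions. They rest on an exact multiscale decomposition of the identity matrix, built from bilinear forms on induced matchings.
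\end{abstract}

\section{Introduction}

Many decisions are taken on the basis of a forecast. A crop is chosen before the weather is known, and a recommendation may have to rely on a demographic group in place of a user profile. \citet{kk19} formalized such problems as \emph{bandits with context distributions}. In each round the learner receives a distribution, selects an action, and collects a reward that depends on a context drawn from the distribution. The draw either stays \emph{hidden} or is \emph{observed} once the action has been taken. For linear rewards they proved a regret bound of $\tO(d\sqrt T)$ in both cases, which is optimal even when the context is known in advance. They obtained a parallel result for kernelized rewards.

These results leave open whether uncertainty about the context is cheap in general, and how much it is worth to measure the context afterwards. The basic test case is the class of Lipschitz rewards, for which the standard contextual problem is well understood \citep{lu10,slivkins14}. There is a good reason to expect no change. The optimal standard algorithm treats the reward as constant on small cells, and a piecewise constant function is a linear model. Moreover, averaging over the context only makes the reward smoother.

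We show that hidden contexts nevertheless change the minimax exponent, and we determine the new exponent whenever the context has at least four dimensions. The number of rounds needed for average regret $\eps$ is about $\eps^{-(p+q+2)}$ if the context is observed, before or after the action. It is about $\eps^{-(2p+q+2)}$ if the context is hidden. With $K$ unrelated actions, it grows from $K\eps^{-(q+2)}$ to $K^2\eps^{-(q+2)}$. If the reward is a Lipschitz function of action-context features and the action set is large, no polynomial in $1/\eps$ suffices. The upper bounds use standard algorithms, and our main contribution is the lower bound. For $q\le3$ we prove a polynomial separation, but our bounds do not match. Earlier work is reviewed in Section~\ref{sec:related}.

\section{Lipschitz Bandits with Context Distributions}

Write $[n]=\{1,\dots,n\}$ and equip all cubes with the maximum norm. The context set is $\cC=[0,1]^q$, and the action set is a metric space $(\xX,\rho)$. The unknown reward function $f:\xX\times\cC\to[-1,1]$ satisfies
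\begin{equation}\label{eq:lip}
|f(x,c)-f(x',c')|\le\rho(x,x')+\|c-c'\|_\infty .
\end{equation}
We consider $\xX=[0,1]^p$, and also $\xX=[K]$ with all distances equal to $2$, in which case \eqref{eq:lip} imposes no relation between different actions. Here $p,q\ge1$ and $K\ge2$ are integers.

In round $t\in[T]$ the environment announces a distribution $\mu_t$ on $\cC$, which may depend on the whole past. The learner picks $x_t\in\xX$. A context $c_t\sim\mu_t$ is drawn, conditionally independently of $x_t$, and the learner receives $y_t=f(x_t,c_t)+\xi_t$. The noise $\xi_t$ is centered and $1$-subgaussian given the past and $(\mu_t,x_t,c_t)$. With $\bar f(x,\mu)=\EE_{c\sim\mu}f(x,c)$, the regret is
\[
\mathcal R_T=\EE\sum_{t=1}^T\Big(\max_{x\in\xX}\bar f(x,\mu_t)-\bar f(x_t,\mu_t)\Big).
\]
This is the expectation of the regret defined by \citet{kk19}. The comparator knows $f$ and $\mu_t$, but it does not see $c_t$.

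The minimax regret is the infimum of $\mathcal R_T$ over learners of the supremum over environments. We denote it by $\Rhid$ if $c_t$ is never revealed, and by $\Robs$ if $c_t$ is revealed together with $y_t$. We write $\Rex$ for the standard problem, in which every $\mu_t$ is a point mass. Thus $\Rex\le\Robs\le\Rhid$. The symbols $\tO$ and $\tilde\Theta$ hide powers of $\log T$ and constants that depend only on $p$ and $q$.

\section{Background}

We collect three standard tools. The first is the guarantee for the EXP4 algorithm.

\begin{lemma}[{\citealp{auer02}; \citealp[Section 4.2]{bubeck12}}]\label{lem:exp4}
Consider $K$ actions and $N$ experts, where the rewards lie in $[0,1]$ and both rewards and advice may depend on the past. The expected regret of EXP4 against each fixed expert is at most $\sqrt{2TK\log N}$.
\end{lemma}

The second is the $K$-armed lower bound of \citet{auer02}, applied to $S$ problems at once. Let $U_1,\dots,U_K\subseteq\xX$ be disjoint. The environment cycles through distributions $\nu_1,\dots,\nu_S$, hides the context, and adds independent standard Gaussian noise. The reward functions $f_\alpha$ are indexed by a set $\aA\subseteq\{0,1,\dots,K\}^S$. We think of $\alpha_s$ as the good region for $\nu_s$, where $0$ means that there is none. Let $P_\alpha(s,x)$ be the law of the reward of $x$ under $f_\alpha$ and $\nu_s$.

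\begin{lemma}\label{lem:test}
Suppose that $K\ge2$, that $\zeta\lceil T/S\rceil/K+\zeta'T\le1/8$, and that the following hold.
\begin{enumerate}
\item[(i)] If $\alpha\in\aA$ and $\alpha_s\ge1$, then every $x\notin U_{\alpha_s}$ has regret at least $\Delta$ under $f_\alpha$ and $\nu_s$.
\item[(ii)] If $\alpha,\alpha'\in\aA$ differ only in coordinate $s$, with $\alpha_s=0$ and $\alpha'_s=a$, then for all $s'$ and $x$,
\[
\KL\big(P_\alpha(s',x)\,\|\,P_{\alpha'}(s',x)\big)\le\zeta\,\one\{s'=s,\ x\in U_a\}+\zeta' .
\]
\item[(iii)] For each $s$, at least half of the vectors $\alpha\in[K]^S$ have the property that all $K+1$ vectors agreeing with $\alpha$ outside $s$ belong to $\aA$.
\end{enumerate}
Then every learner has regret at least $\Delta T/8$ for some $\alpha\in\aA$.
\end{lemma}

When the context is hidden, the reward is a Gaussian mixture, and its shape can reveal more than its mean. We control this by moment matching, as in \citet{lepski99} and \citet{cai11}.

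\begin{lemma}\label{lem:moments}
For each $M\ge2$ there is a constant $C_M$ with the following property. Let $Z,Z'$ take values in $[-\lambda,\lambda]$, where $\lambda\le1$, and suppose that $\EE Z^l=\EE Z'^{\,l}$ for $2\le l\le M$. If $\xi$ is an independent standard Gaussian, then
\[
\KL(Z+\xi\,\|\,Z'+\xi)\le C_M\big((\EE Z-\EE Z')^2+\lambda^{2M+2}\big).
\]
\end{lemma}

Lemmas~\ref{lem:test} and~\ref{lem:moments} are proved in Appendix~\ref{app:details}. We also use that a $1$-Lipschitz function from a subset of a metric space to $[-1,1]$ extends to such a function on the whole space \citep{mcshane34}.

\section{Minimax Regret with Context Distributions}

Define
\[
\vartheta=\frac{\max\{4-q,0\}}{4+q},\qquad \gamma=\frac{\vartheta}{q},\qquad
D=p+q+(1-\vartheta)\min\{p,\,q/\vartheta\},
\]
where $q/0=\infty$. We always have $D>p+q$. For $q\ge4$ we have $\vartheta=\gamma=0$ and $D=2p+q$.

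\begin{theorem}\label{thm:main}
Let $\eta>0$, and let $T$ be sufficiently large in terms of $p$, $q$ and $\eta$. For $\xX=[0,1]^p$,
\[
T^{1-\frac1{D+2}-\eta}\ \le\ \Rhid\ \le\ \tO\Big(T^{1-\frac1{2p+q+2}}\Big).
\]
For $\xX=[K]$ with $K^{2+2\gamma}\le T$,
\[
K^{\frac{2-\vartheta}{q+2}}\,T^{\frac{q+1}{q+2}-\eta}\ \le\ \Rhid\ \le\ \tO\Big(K^{\frac2{q+2}}\,T^{\frac{q+1}{q+2}}\Big).
\]
In particular, for $q\ge4$ both upper bounds are optimal up to a factor $T^{o(1)}$. The lower bounds hold for independent standard Gaussian noise and a fixed, known sequence of finitely supported context distributions.
\end{theorem}

A counting argument explains the rate. At resolution $\eps$ there are $K$ actions, and the reward function of each is described by about $\eps^{-q}$ bits. Point masses can present only $\eps^{-q}$ unrelated $K$-armed problems. However, a given action is best in only one problem out of $K$, so its bits could describe its role in nearly $K\eps^{-q}$ problems. We show that context distributions can present this many. Each problem takes $K/\eps^2$ rounds to solve, which gives $K^2\eps^{-(q+2)}$ rounds in total.

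The difficulty is that these distributions must overlap, and yet a reward collected under one of them must carry essentially no information about the others. We therefore need many distributions $\mu_i$ and Lipschitz functions $g_{i'}$ for which the matrix $(\EE_{\mu_i}g_{i'})_{i,i'}$ is a large multiple of the identity.

\subsection{A multiscale decomposition of the identity}

Call a square matrix $Y$ a \emph{$(d,a)$-mixture}, where $0\le a\le1$, if $Y=AH$ for some matrices $A$ and $H$ of the following kind. The matrix $A$ has $d$ columns and its rows are probability vectors, and $H$ has entries in $[-a,a]$. Thus row $i$ draws a random \emph{message} $\sigma\in[d]$, and $Y(i,i')=\EE H(\sigma,i')$. The \emph{cost} of the mixture is $a\,d^{1/q}$. Up to a constant, the cost bounds the Lipschitz constant of the columns of $H$ when the messages are placed on a grid in $[0,1]^q$.

Negation and passing to a principal submatrix preserve $(d,a)$-mixtures. The Kronecker product of a $(d,a)$-mixture and a $(d',a')$-mixture is a $(dd',aa')$-mixture, so costs multiply. Every $n\times n$ matrix with entries in $[-a,a]$ is an $(n,a)$-mixture.

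In particular, the identity $I_n$ is a mixture of cost $n^{1/q}$. Nearly orthogonal sign vectors split it into a $(2d,1)$-mixture and an $(n,\mathcal O(\sqrt{\log(n)/d}))$-mixture. For the best $d$, this reduces the cost to about $n^{2/(q(q+2))}$, which is still a power of $n$. The next lemma removes the power for $q\ge4$.

\begin{lemma}\label{lem:identity}
For every $\eta>0$ there are $J,C\ge1$, depending only on $q$ and $\eta$, such that each $I_n$ is a sum of $J$ mixtures of cost at most $Cn^{\gamma+\eta}$.
\end{lemma}

\begin{proof}
Costs do not increase with $q$, and $\gamma=0$ for $q\ge4$, so we may assume $q\le4$. Fix a power of four $L\ge4$ such that $\delta=L^{-1/2}\le\eta/5$. For an integer $k$, define the integers
\[
m=2^Lk,\qquad \ell_0=(2+q/2)m,\qquad \ell=\delta m,\qquad N=\ell_0+L\ell .
\]
Note that $2m+1\le\ell_0\le4m$, that $N\ge m/\delta$, and that $\gamma\ell_0=(2/q-1/2)m$.

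\emph{Step 1: matrices of high rank.} For all $k\ge k_0(q,L)$ there is a linear map $G:\FF^{\ell_0}\to\FF^{k\times k}$ with
\begin{equation}\label{eq:rank}
\rank G(z)\ge(1-\delta)k\qquad\text{for all }z\ne0 .
\end{equation}
To see this, choose $G$ uniformly at random and put $k'=\lceil\delta k\rceil$. There are at most $4\cdot2^{k'(k-k')}$ subspaces of $\FF^k$ of dimension $k'$. For $z\neq0$, each lies in the kernel of $G(z)$ with probability $2^{-kk'}$. So \eqref{eq:rank} fails with probability at most $4\cdot2^{\ell_0-\delta^2k^2}$. This is less than one for large $k$, because $\ell_0$ is linear in $k$. We apply $G$ to shorter strings by padding them with zeros.

\emph{Step 2: bilinear forms.} Let $\ell_0<s\le N$. Split $z\in\FF^s$ into consecutive pieces $z_0,z_1,\dots,z_r$ with $r\le L$, where $z_0$ has length $\ell_0$ and the others have length at most $\ell$. For each $\omega\in\FF^L$ introduce variables $u_\omega,v_\omega\in\FF^k$, which gives $2m$ bits in total. With $e_j$ the $j$-th unit vector of $\FF^L$, set
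\[
Q_0(z_0)=\sum_{\omega}u_\omega^\top G(z_0)v_\omega,\qquad
Q_j(z_j)=\sum_{\omega:\,\omega_j=0}u_\omega^\top G(z_j)v_{\omega+e_j}\quad(1\le j\le r).
\]
Each $Q_j(z_j)$ is a bilinear form in $(u,v)$ that depends linearly on $z_j$. For $0\le j\le r$, define matrices indexed by the prefixes $z=(z_0,\dots,z_j)$ and $z'=(z'_0,\dots,z'_j)$ by
\[
F_j(z,z')=\EE_{u,v}(-1)^{\sum_{l=0}^jQ_l(z_l+z_l')},\qquad E_j(z,z')=\one\{z_j\ne z'_j\}\,F_j(z,z'),
\]
where $u,v$ are uniform. If $z_j=z_j'$, the last form vanishes. Hence $F_0=I+E_0$ and $F_j=F_{j-1}\otimes I+E_j$. Iterating gives the exact identity
\begin{equation}\label{eq:telescope}
I_{2^s}=F_r-\sum_{j=0}^rE_j\otimes I_{2^{s_j}},
\end{equation}
where $s_j\le s-\ell_0$ is the total length of $z_{j+1},\dots,z_r$.

\emph{Step 3: costs.} The matrix $F_r$ is a $(2^{2m+1},1)$-mixture. Indeed, row $z$ sends a uniform pair $(u,v)$ and the value of $\sum_lQ_l(z_l)$ at this pair. From these, column $z'$ computes $(-1)^{\sum_lQ_l(z_l+z'_l)}$. So $F_r$ has cost at most $2^{\ell_0/q}$. We claim that
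\begin{equation}\label{eq:errorcost}
\text{each $E_j$ is a mixture of cost at most }2^{(\gamma+\delta)\ell_0}.
\end{equation}
We use the following bound, valid for any matrix $W$ and vectors $b,b'$ over $\FF$ and for uniform $u,v$:
\begin{equation}\label{eq:bias}
\big|\EE_{u,v}(-1)^{u^\top Wv+b^\top u+b'^\top v}\big|\le\mathbb P_v(Wv=b)\le2^{-\rank W}.
\end{equation}
For $z_0\ne z_0'$, the form $Q_0(z_0+z_0')$ has rank at least $(1-\delta)m$. So $E_0$ is a $(2^{\ell_0},2^{-(1-\delta)m})$-mixture, and the binary logarithm of its cost is $(2/q-1/2+\delta)m\le(\gamma+\delta)\ell_0$.

Now let $j\ge1$. Call $u_\omega$ \emph{inner} if $\omega_j=0$, and call $v_\omega$ inner if $\omega_j=1$. All other variables are \emph{outer}. There are $m$ bits of each kind. The form $Q_j$ involves only inner variables. For $l<j$, every monomial of $Q_l$ joins some $u_\omega$ to some $v_{\omega'}$ with $\omega_j=\omega_j'$, so it contains exactly one inner variable. Therefore, once the outer variables are fixed to a value $o$, the sum $\sum_{l<j}Q_l(z_l)$ becomes a \emph{linear} form $P_{z,o}$ in the inner variables.

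Row $z$ draws $o$ uniformly and sends $(o,P_{z,o},z_j)$. There are at most $2^{2m+\ell}$ such messages, however long the prefix $z$ is. Put
\[
H\big((o,P,w),z'\big)=\one\{w\ne z_j'\}\ \EE_{\mathrm{inner}}(-1)^{P+P_{z',o}+Q_j(w+z_j')} .
\]
The average of $H(\cdot,z')$ over the message of row $z$ equals $E_j(z,z')$. For $w\ne z'_j$, the form $Q_j(w+z'_j)$ is a direct sum of $2^{L-1}$ copies of $G(w+z_j')$, so its rank is at least $(1-\delta)m/2$. By \eqref{eq:bias}, all entries of $H$ are at most $2^{-(1-\delta)m/2}$ in absolute value. The binary logarithm of the cost of $E_j$ is thus at most
\[
\frac{(2+\delta)m}{q}-\frac{(1-\delta)m}2\le\gamma\ell_0+2\delta m\le(\gamma+\delta)\ell_0 .
\]
This proves \eqref{eq:errorcost}.

\emph{Step 4: recursion.} We show by induction on $s\in\{0,\dots,N\}$ that $I_{2^s}$ is a sum of at most $(L+2)^{s/\ell_0}$ mixtures, each of cost at most $2^{\ell_0/q+(\gamma+\delta)s}$. For $s\le\ell_0$, the single term $I_{2^s}$ suffices. For $s>\ell_0$, expand each $I_{2^{s_j}}$ in \eqref{eq:telescope} by the induction hypothesis. Since costs multiply and $s_j\le s-\ell_0$, the cost bound follows from Step 3. The number of terms is at most $1+(L+1)(L+2)^{s/\ell_0-1}\le(L+2)^{s/\ell_0}$.

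For $s=N$ we obtain at most $J=(L+2)^{1+1/\delta}$ terms. Since $\ell_0/q\le4m\le4\delta N$, each has cost at most $2^{(\gamma+5\delta)N}\le2^{(\gamma+\eta)N}$. Given $n$, take the least $k\ge k_0$ with $2^N\ge n$. The ratio $N/k$ depends only on $q$ and $L$, so $2^N/n$ is bounded in terms of $q$ and $\eta$. Restrict all terms to $n$ of the indices, and add zero matrices to get exactly $J$ terms.
\end{proof}

\subsection{From matrices to context distributions}

We next place $B$ copies of this decomposition in the context set. We do so in a way that also fixes the higher moments of the reward. For $w\in\RR^{B\times n}$ with rows $w_b$, write $\|w\|=\max_b\|w_b\|_1$.

\begin{lemma}\label{lem:embed}
For all $\eta>0$ and $M\ge2$ there is $\kappa=\kappa(q,\eta,M)\in(0,1]$ with the following property. Let $n,B\ge1$ be integers, let $h>0$, and suppose that $\lambda:=h\,n^{\gamma+\eta}B^{1/q}\le1$. Then there are a finite set $\cC_0\subset[0,1]^q$, distributions $\mu_{b,i}$ on $\cC_0$ for $(b,i)\in[B]\times[n]$, and $1$-Lipschitz functions $g_w:\cC_0\to[-\lambda,\lambda]$ for $\|w\|\le1$, such that
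\begin{enumerate}
\item[(a)] $\|g_w-g_{w'}\|_\infty\le h\|w-w'\|$;
\item[(b)] $\EE_{\mu_{b,i}}[g_w]=\kappa h\,w_{b,i}$;
\item[(c)] for $2\le l\le M$, the moment $\EE_{\mu_{b,i}}[g_w^l]$ does not depend on $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first construct $M$ numbers whose mean can move while their next moments stay fixed. Define $\Pi:\RR^M\to\RR^M$ by $\Pi_l(\psi)=\frac1M\sum_{e=1}^M\psi_e^l$. Choose $\psi^0\in(-1,1)^M$ with distinct coordinates that sum to zero. The Jacobian of $\Pi$ at $\psi^0$ is a Vandermonde matrix with rescaled rows, so $\Pi$ has a smooth local inverse. For a sufficiently small $\kappa_1\in(0,1]$ and $|t|\le1$, put $\psi(t)=\Pi^{-1}\big(\Pi(\psi^0)+(\kappa_1t,0,\dots,0)\big)$. Then each $\psi_e:[-1,1]\to[-1,1]$ is $1$-Lipschitz, and
\begin{equation}\label{eq:curve}
\frac1M\sum_e\psi_e(t)=\kappa_1t,\qquad \frac1M\sum_e\psi_e(t)^l\ \text{ is constant in $t$ for }2\le l\le M .
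\end{equation}

By Lemma~\ref{lem:identity}, $I_n=\sum_{j=1}^JA_jH_j$, where the $j$-th term is a $(d_j,a_j)$-mixture and $a_jd_j^{1/q}\le W:=Cn^{\gamma+\eta}$. Let $\kappa_2=1/(8JM)$ and $r_j=\kappa_2(Bd_j)^{-1/q}$. In the cube $[\frac{j-1}J,\frac{j-1/2}J]^q$, choose $MBd_j$ grid points
\[
c_{j,b,\sigma,e}\qquad(b\in[B],\ \sigma\in[d_j],\ e\in[M])
\]
with spacing $1/(2J\lceil(MBd_j)^{1/q}\rceil)\ge2r_j$. These points form $\cC_0$. Different cubes are at distance at least $1/(2J)$, which exceeds every $2r_j$. So any function on $\cC_0$ that is bounded by $r_j$ in absolute value on the $j$-th cube, for each $j$, is $1$-Lipschitz.

To sample from $\mu_{b,i}$, draw $j\in[J]$ and $e\in[M]$ uniformly and independently, draw $\sigma$ from row $i$ of $A_j$, and return $c_{j,b,\sigma,e}$. Define
\[
g_w(c_{j,b,\sigma,e})=\lambda r_j\,\psi_e\Big(\frac{d_j^{1/q}}{W}(H_jw_b)_\sigma\Big).
\]
Since $|(H_jw_b)_\sigma|\le a_j\|w\|$, the argument of $\psi_e$ lies in $[-1,1]$. Hence $g_w$ is $1$-Lipschitz and bounded by $\lambda$. The factor $\lambda r_jd_j^{1/q}/W=\kappa_2h/C$ does not depend on $j$ and is at most $h$. Together with $a_j\le1$, this gives (a). By \eqref{eq:curve}, property (c) holds, and
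\[
\EE_{\mu_{b,i}}[g_w]=\frac{\kappa_1\kappa_2h}{JC}\sum_{j=1}^J(A_jH_jw_b)_i=\frac{\kappa_1\kappa_2}{JC}\,h\,w_{b,i}.
\]
This is (b).
\end{proof}

\subsection{Regret analysis: Proof of Theorem \ref{thm:main}}

The $nB$ distributions from Lemma~\ref{lem:embed} will now act as $nB$ separate $K$-armed problems.

\begin{lemma}\label{lem:lower}
Let $\eta>0$, $T\ge T_0(q,\eta)$ and $\eps\in(0,1]$. Suppose that $\xX$ contains $K$ points at mutual distance at least $\eps$, where $2\le K\le T$. Suppose also that there are integers $1\le n\le K$ and $1\le B\le T$ with
\[
Bn^\vartheta\le\eps^{-q}\qquad\text{and}\qquad\eps^2T\le4nBK .
\]
Then $\Rhid\ge\eps\,T^{1-3\eta}$.
\end{lemma}

\begin{proof}
Put $M=1+\lceil1/\eta\rceil$, choose $\kappa_0\in(0,1/4]$ with $48C_M\kappa_0^2\le1$, and let $h=\kappa_0\eps T^{-2\eta}$. Since $n^\gamma B^{1/q}\le1/\eps$ and $n\le T$, Lemma~\ref{lem:embed} applies with $\lambda\le\kappa_0T^{-\eta}$. The environment cycles through the $S=nB$ distributions $\mu_{b,i}$.

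Let $x^1,\dots,x^K$ be the separated points. Define $\chi_a(x)=\max\{1-2\rho(x,x^a)/\eps,0\}$ for $a\in[K]$, and $\chi_0=0$. The sets $U_a=\{\chi_a>0\}$ are disjoint. Let $\Lambda=\lceil2\log_2T\rceil+2$, and let $\aA$ consist of all $\alpha\in\{0,\dots,K\}^{B\times n}$ in which every $a\in[K]$ occurs at most $\Lambda$ times in each row. For $\alpha\in\aA$ and $c\in\cC_0$, set
\[
w^\alpha(x)_{b,i}=\frac{\chi_{\alpha_{b,i}}(x)}{\Lambda},\qquad f_\alpha(x,c)=g_{w^\alpha(x)}(c).
\]
This is well defined because $\|w^\alpha(x)\|\le\sum_a\chi_a(x)\le1$. Similarly,
\[
\|w^\alpha(x)-w^\alpha(x')\|\le\sum_a|\chi_a(x)-\chi_a(x')|\le4\rho(x,x')/\eps,
\]
as at most two terms of the sum are nonzero. Since $h\le\eps/4$, property (a) shows that $f_\alpha$ satisfies \eqref{eq:lip} on $\xX\times\cC_0$. Extend it to $\xX\times\cC$.

We verify the conditions of Lemma~\ref{lem:test}. By (b),
\[
\bar f_\alpha(x,\mu_{b,i})=\Delta\,\chi_{\alpha_{b,i}}(x),\qquad\text{where }\Delta=\kappa h/\Lambda .
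\]
This gives (i). Combined with (c) and Lemma~\ref{lem:moments}, it also gives (ii) with $\zeta=C_M\Delta^2$ and $\zeta'=C_M\lambda^{2M+2}$. As $\Delta\le\kappa_0\eps$ and $\eps^2T\le4SK$,
\begin{equation}\label{eq:budget}
\frac{\zeta\lceil T/S\rceil}K+\zeta'T\le5C_M\kappa_0^2+C_M\kappa_0^2\le\frac18 .
\end{equation}
For (iii), let $\alpha$ be uniform on $[K]^{B\times n}$. The probability that some symbol occurs at least $\Lambda$ times in some row is at most $BK\binom n\Lambda K^{-\Lambda}\le T^2/\Lambda!\le1/2$. Outside this event, $\alpha$ remains in $\aA$ after any change of one coordinate.

Lemma~\ref{lem:test} now gives regret at least $\kappa\kappa_0\eps T^{1-2\eta}/(8\Lambda)$, which exceeds $\eps T^{1-3\eta}$ for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the lower bounds we apply Lemma~\ref{lem:lower} with $\eta/3$ in place of $\eta$. If $\xX=[0,1]^p$, let $\nu=\min\{p,q/\vartheta\}$ and take
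\[
\eps=T^{-1/(D+2)},\qquad K=\lceil1/\eps\rceil^p,\qquad n=\lfloor\eps^{-\nu}\rfloor,\qquad B=\lfloor\eps^{\vartheta\nu-q}\rfloor .
\]
A grid provides the $K$ separated actions. We have $Bn^\vartheta\le\eps^{-q}$ and $4nBK\ge\eps^{-D}=\eps^2T$, and the range conditions hold for large $T$. If $\xX=[K]$, take
\[
\eps=(K^{2-\vartheta}/T)^{1/(q+2)},\qquad n=K,\qquad B=\lfloor\eps^{-q}K^{-\vartheta}\rfloor .
\]
The assumption $K^{2+2\gamma}\le T$ gives $B\ge1$, and then $2nBK\ge K^{2-\vartheta}\eps^{-q}=\eps^2T$.

For the upper bounds, let $\xX_0$ be an $\eps$-cover of $\xX$ of size $K$, and divide $\cC$ into $\lceil1/\eps\rceil^q$ cells of diameter at most $\eps$. Let $\fF_0$ consist of the functions $\xX_0\times\cC\to\eps\mathbb Z\cap[-1,1]$ that are constant on each cell for each action. Then $\log|\fF_0|\le K\lceil1/\eps\rceil^q\log(3/\eps)$. Each $f'\in\fF_0$ defines an expert that recommends a maximizer of $\bar f'(\cdot,\mu_t)$ over $\xX_0$. Some $f'$ is within $2\eps$ of $f$ on $\xX_0\times\cC$, and its expert has regret at most $5\eps$ in every round.

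Clip the rewards to $[-Y,Y]$ with $Y=1+\sqrt{2\log T}$. By the subgaussian tail bound, this changes the conditional mean reward of any action by at most $2/T$. Running EXP4 on the rescaled rewards, we obtain from Lemma~\ref{lem:exp4} that
\begin{equation}\label{eq:exp4}
\Rhid\le5\eps T+4+2Y\sqrt{2TK\log|\fF_0|}.
\end{equation}
For the cube, take $K=\lceil1/\eps\rceil^p$ and $\eps=T^{-1/(2p+q+2)}$. For $\xX=[K]$, take $\eps=(K^2/T)^{1/(q+2)}$.
\end{proof}

\subsection{When the context is revealed after the action}

The loss in Theorem~\ref{thm:main} comes entirely from not knowing which context produced a reward. If $c_t$ is revealed afterwards, acting on a distribution costs at most logarithmic factors.

\begin{theorem}\label{thm:obs}
For $\xX=[0,1]^p$, both $\Rex$ and $\Robs$ are $\tilde\Theta\big(T^{1-\frac1{p+q+2}}\big)$. For $\xX=[K]$ with $K\le T$, both are $\tilde\Theta\big(K^{\frac1{q+2}}T^{\frac{q+1}{q+2}}\big)$.
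\end{theorem}

The rates for $\Rex$ are classical. To attain them with context distributions, the learner keeps an upper confidence bound for each cell of a partition of $\xX\times\cC$. It plays the action whose bound has the largest average under $\mu_t$, and then updates the cell that contains $(x_t,c_t)$. As in the observed-context analysis of \citet{kk19}, expected confidence widths can be charged to realized ones. The proof is in Appendix~\ref{app:obs}.

Theorems~\ref{thm:main} and~\ref{thm:obs} show that $\Rhid/\Robs$ grows as a power of $T$ for all $p,q\ge1$. For example, when $p=q=4$ the two exponents are $13/14$ and $9/10$.

\subsection{Lipschitz functions of features}

The linear model has rewards $\phi_{x,c}^\top\theta$ for known features $\phi_{x,c}$, and its regret bound does not depend on the number of actions. The nonparametric counterpart is
\[
f(x,c)=g(\phi_{x,c}),\qquad\phi_{x,c}\in[0,1]^q,
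\]
where $g:[0,1]^q\to[-1,1]$ is unknown and $1$-Lipschitz. To cover all feature maps on $\xX=[K]$ at once, we let the context be the list of features. That is, $\cC=([0,1]^q)^K$ and $\phi_{x,c}=c_x$. In this subsection the minimax regrets refer to this model.

\begin{theorem}\label{thm:features}
For every $q\ge1$, both $\Rex$ and $\Robs$ are $\tilde\Theta\big(T^{\frac{q+1}{q+2}}\big)$, uniformly in $K\ge2$. For $q\ge4$, $\eta>0$, $T\ge T_0(q,\eta)$ and $2\le K\le T$,
\[
K^{\frac1{q+2}}\,T^{\frac{q+1}{q+2}-\eta}\ \le\ \Rhid\ \le\ \tO\Big(K^{\frac1{q+2}}\,T^{\frac{q+1}{q+2}}\Big).
\]
In particular, $\Rhid\ge T^{1-\eta}$ for $K=T$. This holds even if the same distribution is announced in every round.
\end{theorem}

\begin{proof}
The first statement is proved in Appendix~\ref{app:obs}. Let $\eps=(K/T)^{1/(q+2)}$. For the upper bound on $\Rhid$, discretize $g$ in place of $f$. Then \eqref{eq:exp4} holds with $\log|\fF_0|\le\lceil1/\eps\rceil^q\log(3/\eps)$.

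For the lower bound, take $n=K$ and $S=B=\lfloor\eps^{-q}\rfloor$, so that $\eps^2T\le2SK$. Choose $M$, $\kappa_0$ and $h$ as in the proof of Lemma~\ref{lem:lower}. Since $\gamma=0$, Lemma~\ref{lem:embed} again applies with $\lambda\le\kappa_0T^{-\eta}$. The environment cycles through $\nu_b=\mu_{b,1}\otimes\dots\otimes\mu_{b,K}$ for $b\in[B]$. For each $\alpha\in\aA=\{0,\dots,K\}^B$, let $g$ be an extension of $g_w$, where $w_{b,i}=\one\{\alpha_b=i\}$. Under $\nu_b$, action $i$ has mean reward $\Delta\one\{\alpha_b=i\}$, with $\Delta=\kappa h$.

Conditions (i) and (ii) of Lemma~\ref{lem:test}, with $U_a=\{a\}$, and inequality \eqref{eq:budget} follow as before. Condition (iii) is trivial. So the regret is at least $\kappa hT/8\ge\eps T^{1-3\eta}$ for large $T$, and it remains to replace $\eta$ by $\eta/3$. If $K=T$, then $B=1$.
\end{proof}

Some condition on the dimension is needed for the sharp statements in Theorems~\ref{thm:main} and~\ref{thm:features}. For $q=1$, the feature model has hidden-context regret $\tO(T^{5/6})$ for every $K$, and the upper bound of Theorem~\ref{thm:main} can be improved when $p\ge4$. See Appendix~\ref{app:one}.

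\section{Related Work}\label{sec:related}

The closest work is that of \citet{kk19}, from which we take the model, the comparator and the distinction between hidden and observed contexts. They also noted that EXP4 applies to the problem. Our results show that this generic approach, with experts obtained from a cover of the reward class, has the optimal exponent for Lipschitz rewards when $q\ge4$. Other work on uncertain contexts or inputs has concentrated on linear and kernel models. It includes fixed context distributions \citep{lamprier18}, perturbed inputs in Bayesian optimization \citep{oliveira19}, predicted contexts \citep{guo24}, latent state dynamics \citep{li26} and partially observed actions \citep{dasarathy26}. For partially observed Markov decision processes, \citet{lee23} showed that revealing the state in hindsight makes learning tractable. In our problem there are no dynamics, and the law of the hidden variable is known.

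For Lipschitz rewards with exact contexts, the rate $T^{1-1/(p+q+2)}$ is due to \citet{lu10} and \citet{slivkins14}. See \citet{perchet13} for finitely many actions. We know of no stronger lower bound for Lipschitz rewards with context distributions prior to this work. \citet{agarwal12} proved that $\sqrt{KT\log N}$ is nearly optimal for a worst-case class of $N$ reward functions. That result concerns a specially constructed class, and for the Lipschitz class with exact contexts the bound is not tight.

Nearly orthogonal vectors give low-rank approximations of the identity \citep{alon09}. \citet{du20} and \citet{lattimore20} used them to show that linear bandits amplify misspecification, and this is the two-term decomposition mentioned before Lemma~\ref{lem:identity}. There the misspecification is an arbitrary small function. For us it has to be Lipschitz in a fixed dimension, which is why many scales are needed. Lemma~\ref{lem:embed} with $B=1$ also separates two complexity measures. The eluder dimension \citep{russo13} of the Lipschitz class at scale $\eps$ is polynomial in $1/\eps$. For $q\ge4$, its version over distributions \citep{jin21} grows faster than every polynomial, as the functions $g_w-g_0$ for unit vectors $w$ show.

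The proof of Lemma~\ref{lem:identity} uses three classical ingredients: testing equality with random matrix-vector products \citep{freivalds77}, rank-metric codes \citep{delsarte78}, and graphs that decompose into induced matchings \citep{ruzsa78}. The forms $Q_1,\dots,Q_L$ are supported on a bipartite variant of the hypercube example described by \citet[Proposition 3.1]{fox17}. Each matching has one edge for every four vertices of the graph, and this ratio is the source of the condition $q\ge4$. A fixed larger ratio allows only a bounded number of induced matchings \citep[Theorem 1.2]{fox17}.

\section{Conclusion}

For Lipschitz rewards, a learner can act on a context distribution at essentially no statistical cost, provided the context is measured afterwards. Without that measurement the regret is polynomially larger. From dimension four on, the dependence of the learning time on the number of actions is squared, and features no longer remove that dependence. Three questions remain open: the exact exponents for $q\le3$, the true size of the factor $T^{o(1)}$, and whether a computationally efficient algorithm attains the optimal hidden-context rate.

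\appendix

\section{Proof Details}\label{app:details}

\subsection{Proof of Lemma \ref{lem:test}}

Fix $s$, and let $\tau_s\le\lceil T/S\rceil$ be the number of rounds assigned to $\nu_s$. Fix the coordinates of $\alpha$ outside $s$ in such a way that all $K+1$ completions lie in $\aA$. Let $\EE_a$ denote expectation when $\alpha_s=a$, and let $N_a$ count the rounds assigned to $\nu_s$ in which $x_t\in U_a$.

By (ii) and the chain rule, the divergence between the laws of the whole interaction under $\alpha_s=0$ and under $\alpha_s=a$ is at most $\zeta\EE_0N_a+\zeta'T$. Pinsker's inequality gives
\[
\EE_aN_a\le\EE_0N_a+\tau_s\sqrt{(\zeta\EE_0N_a+\zeta'T)/2}.
\]
Since $\sum_aN_a\le\tau_s$, concavity of the square root yields
\[
\frac1K\sum_{a=1}^K\EE_aN_a\le\frac{\tau_s}K+\tau_s\sqrt{\frac{\zeta\tau_s/K+\zeta'T}2}\le\frac34\tau_s .
\]
By (i), the regret in these rounds, averaged over $\alpha_s\in[K]$, is at least $\Delta\tau_s/4$.

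Now draw $\alpha$ uniformly from $[K]^S$, and count the regret as zero if $\alpha\notin\aA$. The regret of every round is nonnegative. By (iii), the rounds assigned to $\nu_s$ therefore contribute at least $\Delta\tau_s/8$ on average. The sum over $s$ is $\Delta T/8$, so some $\alpha\in\aA$ has at least this much regret. \qed

\subsection{Proof of Lemma \ref{lem:moments}}

Let $\varphi$ be the standard Gaussian density, and put $\Phi(y,z)=\exp(yz-z^2/2)$. The density of $Z+\xi$ is $\varphi(y)\EE\Phi(y,Z)$. For $|z|\le1$ we have $\Phi(y,z)\ge e^{-|y|-1/2}$ and $|\partial_z^{M+1}\Phi(y,z)|\le C(1+|y|)^{M+1}e^{|y|}$, where $C$ depends only on $M$. Expand $\Phi(y,\cdot)$ around zero to order $M$. The terms of order $0$ and of orders $2,\dots,M$ have the same expectation under $Z$ and $Z'$. Hence
\[
|\EE\Phi(y,Z)-\EE\Phi(y,Z')|\le|y|\,|\EE Z-\EE Z'|+2C\lambda^{M+1}(1+|y|)^{M+1}e^{|y|}.
\]
The Kullback--Leibler divergence is at most the $\chi^2$-divergence, and so it is at most
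\[
\int\big(\EE\Phi(y,Z)-\EE\Phi(y,Z')\big)^2e^{|y|+1/2}\varphi(y)\,dy .
\]
The claim follows because $(1+|y|)^{2M+2}e^{3|y|}\varphi(y)$ is integrable. \qed

\section{Observed Contexts}\label{app:obs}

We prove Theorem~\ref{thm:obs} and the first statement of Theorem~\ref{thm:features}. It suffices to bound $\Robs$ from above and $\Rex$ from below.

\subsection{Upper bounds}

Suppose that $\xX\times\cC$ is partitioned into $N$ known cells, on each of which $f$ varies by at most $2\eps$. Let $n_t(x,c)$ be the number of rounds before $t$ whose action-context pair fell in the cell of $(x,c)$. Let $\hat f_t(x,c)$ be the average reward in those rounds, or zero if there are none. Set
\[
\beta=\sqrt{2\log(2NT^2)},\qquad u_t=\frac{\beta}{\sqrt{\max\{n_t,1\}}},\qquad
x_t\in\argmax_{x\in\xX}\ \EE_{c\sim\mu_t}\big[\hat f_t(x,c)+u_t(x,c)\big].
\]
The cell of round $t$ is determined before the noise $\xi_t$. So for each cell and each $n\le T$, the probability that the cell is visited at least $n$ times and its first $n$ noise terms sum to more than $\beta\sqrt n$ in absolute value is at most $2e^{-\beta^2/2}$. By a union bound, the event
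\[
\mathcal E_t=\big\{|\hat f_t-f|\le u_t+2\eps\text{ everywhere}\big\}
\]
has probability at least $1-1/T$. It depends only on rounds before $t$. On $\mathcal E_t$, the choice of $x_t$ gives
\[
\max_x\bar f(x,\mu_t)-\bar f(x_t,\mu_t)\le4\eps+2\,\EE_{c\sim\mu_t}u_t(x_t,c).
\]
The last expectation is the conditional mean of $u_t(x_t,c_t)$. A cell that is visited $n$ times contributes at most $3\beta\sqrt n$ to $\sum_tu_t(x_t,c_t)$. The Cauchy--Schwarz inequality therefore gives
\[
\mathcal R_T\le4\eps T+6\beta\sqrt{NT}+2 .
\]
For $\xX=[0,1]^p$, use a grid with $N=\lceil1/\eps\rceil^{p+q}$ and $\eps=T^{-1/(p+q+2)}$. For $\xX=[K]$, use $N=K\lceil1/\eps\rceil^q$ and $\eps=(K/T)^{1/(q+2)}$. In the feature model, assign $(x,c)$ to the grid cell of $\phi_{x,c}$, so that $N=\lceil1/\eps\rceil^q$, and take $\eps=T^{-1/(q+2)}$.

\subsection{Lower bounds}

Keep these values of $\eps$, and let $S=\lceil1/\eps\rceil^q$. In the first two cases, choose $\eps$-separated contexts $c^1,\dots,c^S$ and $K$ actions that are $\eps$-separated, where $K=\lceil1/\eps\rceil^p$ for the cube. Then $\eps^2T\le SK$. Let $\nu_s$ be the point mass at $c^s$. With $\chi_a$ and $U_a$ as in the proof of Lemma~\ref{lem:lower}, put $f_\alpha(x,c^s)=\frac\eps4\chi_{\alpha_s}(x)$ for every $\alpha\in\{0,\dots,K\}^S$, and extend. Lemma~\ref{lem:test} applies with $\Delta=\eps/4$, $\zeta=\eps^2/32$ and $\zeta'=0$. It gives $\Rex\ge\eps T/32$.

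In the feature model, choose $2S$ points $z_{s,1},z_{s,2}$, for $s\in[S]$, at mutual distance at least $\eps/4$. In the $s$-th context, action $1$ has feature $z_{s,1}$ and all other actions have feature $z_{s,2}$. For $\alpha\in\{0,1,2\}^S$, put $g(z_{s,a})=\frac\eps4\one\{\alpha_s=a\}$ and extend. Lemma~\ref{lem:test}, with the two sets $U_1=\{1\}$ and $U_2=[K]\setminus\{1\}$, gives the same bound. \qed

\section{One-Dimensional Contexts}\label{app:one}

The following bounds come from the usual analysis of misspecified linear bandits \citep{lattimore20}.

\begin{proposition}
Let $q=1$. For $\xX=[0,1]^p$ we have $\Rhid\le\tO(T^{1-1/(p+6)})$. In the feature model we have $\Rhid\le\tO(T^{5/6})$, uniformly in $K$.
\end{proposition}

\begin{proof}
Restrict the learner to an $\eps$-cover of $K=\lceil1/\eps\rceil^p$ actions. Divide $[0,1]$ into $N=\lceil\eps^{-2}\rceil$ equal intervals, and let $\psi_t\in\RR^N$ list their probabilities under $\mu_t$. For each action $x$ there is a vector $\theta_x$ with $\|\theta_x\|_2\le\sqrt N$ and $|\bar f(x,\mu_t)-\psi_t^\top\theta_x|\le1/N$. The residual $y_t-\bar f(x_t,\mu_t)$ is $\sqrt2$-subgaussian.

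Run a separate ridge regression for each action, with regularization $1$, Gram matrix $V_x$ and estimate $\hat\theta_x$. A bias $b_t$ in the observations increases the usual confidence radius by at most $(\sum_tb_t^2)^{1/2}$ \citep[Appendix A.2]{kk19}. So there is a known $\beta=\tO(\sqrt N)$ such that, with probability at least $1-1/T$,
\[
\|\hat\theta_x-\theta_x\|_{V_x}\le\beta+\sqrt\tau/N
\]
for every action $x$ and every number $\tau$ of plays of $x$. Play the action with the largest resulting upper confidence bound.

If $x$ is played $\tau_x$ times in total, the norms $\|\psi_t\|_{V_x^{-1}}$ in those rounds sum to $\tO(\sqrt{N\tau_x})$ \citep[Lemma 11]{abbasi11}. The regret is therefore at most
\[
2+\eps T+\frac{2T}N+\sum_x\Big(\beta+\frac{\sqrt{\tau_x}}N\Big)\,\tO\big(\sqrt{N\tau_x}\big)=\tO\big(\eps T+N\sqrt{KT}\big).
\]
Take $\eps=T^{-1/(p+6)}$. In the feature model, use a single regression in which action $x$ is represented by the interval probabilities of $\phi_{x,c}$ under $\mu_t$. The same argument gives $\tO(\eps T+N\sqrt T)$, and we take $\eps=T^{-1/6}$.
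\end{proof}

\end{document}
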